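\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{demo}[1][Proof]{\par\noindent{\em #1}. }{\hfill$\Box$\medskip\par}
\newcommand{\step}[1]{\smallskip\par\noindent\textsc{Step #1:}}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\en}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Pulsing in the Partially Observed\\ Stochastic Goodwill Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Pulsing advertising is shown to be optimal in a model with linear
response, convex costs and known parameters. Advertising carries $d\geq2$
independent sources of noise, and goodwill is seen through one signal with
a small error $\eps$. For this partially observed linear quadratic problem
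we prove that the cost of not seeing the state is
$(\Lambda+o(1))\eps^{2/(4d-1)}$, with $\Lambda$ explicit. Every nearly
optimal strategy stops advertising at intervals of order $\eps^{2/(4d-1)}$,
for periods of order $\eps^{4/(4d-1)}$, and both lengths are found in closed
form. The strategy given by the separation principle has a loss that does
not vanish with $\eps$. Affine strategies, however they depend on time, in
general miss the constant $\Lambda$.
\bigskip\par
\noindent{\it Key Words:} optimal advertising, pulsing, partial observation,
control-dependent noise, separation principle.
\end{abstract}

\section{Introduction}
A firm that advertises a product before its launch cannot see the goodwill
it is building, and the advertising itself makes that goodwill uncertain.
We ask whether such a firm should advertise evenly, or in flights separated
by hiatuses.

Marinelli \cite{M} studied the stochastic version
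\begin{equation}\label{eq:M}
dx_t=(-\rho x_t+u_t)\,dt+(\sigma_0+\sigma_1|x_t|+\sigma_2u_t)\,dw_t
\end{equation}
of the model of Nerlove and Arrow \cite{NA}, where $x$ is goodwill and $u$
is advertising effort. He solved a quadratic problem with $\sigma_0=0$ under
full observation, and remarked that noisy observation could be handled by
the separation principle. Among his further problems he listed pulsing, to
be introduced through impulse controls. We show that these two questions are
linked. If the noise carried by the control has at least two sources, as it
does in a market with two segments, then separation fails, and the strategy
that replaces it is a pulsing one.

Since Sasieni \cite{sasieni}, the benchmark has been that diminishing
returns call for even spending. Explanations of pulsing therefore modify the
response or the costs. They use S-shaped response (Mahajan and Muller
\cite{MM}, Feinberg \cite{F}), fixed costs (Hahn and Hyun \cite{HH}), or
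wearout (Naik, Mantrala and Sawyer \cite{NMS}). Spending can also be varied
in order to estimate unknown parameters, as in Little \cite{little}. None of
these features is present here. The firm pauses because a pause lets it read
the state of the market.

On the control side, the separation theorem of Wonham \cite{W} does not
apply, because the control affects the estimation error. This is the dual
effect of Bar-Shalom and Tse \cite{BT}. The usual approach to partially
observed problems with multiplicative noise is to optimize over linear or
affine controllers, as in De Koning \cite{DK}, Todorov \cite{T}, Damiani et
al.\ \cite{D} and Gravell et al.\ \cite{G}. The last authors, who work in
discrete time with average cost, point out that they know of no proof that a
nonlinear controller can do better. Berret and Jean \cite{BJ} study the
limit of precise observation, for affine strategies, after statistical
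linearization, and with a sensor that sees the whole state. Sattar et al.\
\cite{S} show that separation fails when the control multiplies the
observation matrix. We optimize over all strategies, and determine the
leading term of the loss and the shape of all strategies that attain it. To
our knowledge no result of this kind was available for control-dependent
noise.

Some known ideas enter the proofs. The limited accuracy of a filter with
fewer sensors than noise sources goes back to Kwakernaak and Sivan
\cite{KS}. Alternating phases of observation and control are used for
nonlinear stabilization by Coron \cite{C}. We use the minimum energy
description of the filter (Mortensen \cite{Mo}). The reduction of an
asymptotic problem to a local average cost problem is in the spirit of
Alberti and M\"uller \cite{AM} and of Cai, Rosenbaum and Tankov \cite{CRT}.

Section \ref{sec:model} contains the model and the results, and section
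\ref{sec:red} reduces the problem to a pathwise one. In section
\ref{sec:low} we prove the lower bound and analyze the case of equality. In
section \ref{sec:up} we construct a matching strategy. Section
\ref{sec:other} treats even, separated and affine strategies, and the last
section lists some open problems.

\section{A partially observed goodwill model and its optimal strategies}
\label{sec:model}
We keep from (\ref{eq:M}) the noise carried by advertising, that is, we take
$\sigma_0=\sigma_1=0$, and we let goodwill be a vector $x_t\in\R^n$. The
state and the observed scalar signal $z$ satisfy
\begin{equation}\label{eq:dyn}
dx_t=(Ax_t+bu_t)\,dt+u_t\,\sigma\,dw_t,\qquad
dz_t=h^\top x_t\,dt+\eps\,dw^1_t .
\end{equation}
Here $x_0$ is known, $z_0=0$, $\sigma$ is an $n\times d$ matrix, and $w$,
$w^1$ are independent Brownian motions of dimensions $d$ and $1$.

A \emph{strategy} is a nonanticipative functional $u_t=u(t,z)$ with values
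in $U\subseteq\R$, square integrable in $t$ for each continuous path $z$,
such that (\ref{eq:dyn}) has a strong solution with
$\E\int_0^Tu_t^4\,dt<\infty$. Let $v_\eps$ be the infimum over all
strategies of
$$
J(u)=\E\Big[\int_0^T(x_t^\top Q_tx_t+R_tu_t^2)\,dt+x_T^\top Gx_T\Big].
$$
The weights are symmetric and continuous in $t$, and may be indefinite.
Targets and linear terms are included by adding a constant coordinate to
$x$. We make three assumptions.

\medskip\noindent
(A1) \emph{The generalized Riccati equation (see \cite{AMZ})
$$
\dot P+A^\top P+PA+Q=r^{-1}Pbb^\top P,\qquad
r:=R+\mathrm{tr}(\sigma^\top P\sigma)>0,\qquad P_T=G
$$
has a solution on $[0,T]$.}

\medskip\noindent
Set $K_t=-r_t^{-1}b^\top P_t$ and $v_0=x_0^\top P_0x_0$. It\^o's formula gives
\begin{equation}\label{eq:sq}
J(u)=v_0+\E\int_0^Tr_t(u_t-K_tx_t)^2\,dt .
\end{equation}
Under full observation the value is therefore $v_0$, attained by the
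feedback $u^*_t=K_tx^*_t$.

\medskip\noindent
(A2) \emph{Either $U=\R$, or $U=[0,\infty)$ and $u_t^*>0$ a.s.\ for each $t$.}

\medskip\noindent
(A3) \emph{$O\sigma$ is invertible, where $O$ is the $d\times n$ matrix with
rows $h^\top,h^\top A,\dots,h^\top A^{d-1}$.}

\medskip\noindent
Assumption (A3) holds for generic data with $d\leq n$. Unless stated
otherwise, $d\geq2$.

Choose a unit vector $\omega_0\in\R^d$ such that $f:=\sigma\omega_0$
satisfies $Of=(0,\dots,0,\nu)^\top$. Then $\nu\neq0$, and $f$ is the shock
that is slowest to show up in the signal. Define
$$
m=2d-1,\quad \eta=\eps^{2/(4d-1)},\quad \vartheta=\sqrt{1-1/d},\quad
\kappa=\frac{\nu^2\,((d-1)!)^2}{(2d-2)!\,(2d-1)!},\quad k_t=K_tf .
$$
Note that $\eps^2=\eta^{2m+1}$. For real $g,k\neq0$ put
\begin{equation}\label{eq:lt}
\ell(g,k)=\Big(\frac{4md\,\vartheta^3k^2}{\kappa^2g^4}\Big)^{\frac1{2m+1}},
\qquad
\tau(g,k)=\frac{4(d-1)}{\kappa\,g^2\,\ell(g,k)^m},
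\end{equation}
and for all real $g,k$ put
$$
\lambda(g,k)=(2m+1)\,\vartheta\,
\Big(\frac{g^{4m}\,k^{2m+2}}{\kappa\,(4md\,\vartheta^3)^m}\Big)^{\frac1{2m+1}} .
$$

\begin{thm}\label{thm:value}
One has
$$
\lim_{\eps\to0}\frac{v_\eps-v_0}{\eps^{2/(4d-1)}}
=\Lambda:=\E\int_0^Tr_t\,\lambda(u^*_t,k_t)\,dt .
$$
\end{thm}

The exponent has a simple heuristic explanation. During a hiatus of length
$\delta$ the function $h^\top x$ is smooth, and its derivative of order
$d-1$ can be estimated with variance of order $\eps^2/\delta^m$. During a
flight of length $\theta$ the variance grows back by an amount of order
$\theta$. The advertising forgone costs $\delta/\theta$. These three
quantities balance when $\theta=\eta$ and $\delta=\eta^2$.

The next theorem says that the limit can be attained only in this way. Let
$\mathcal Z_t$ be the filtration of $z$. For a strategy $u^\eps$ with state
$x^\eps$, let
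$$g^\eps_t=K_t\,\E[x^\eps_t\,|\,\mathcal Z_t]$$
be the effort recommended by the separation principle. Let $I=[t',t'']$ be
an interval on which $u^*$ and $k$ do not vanish, and write
$\ell_t=\ell(u_t^*,k_t)$, $\tau_t=\tau(u_t^*,k_t)$. To a partition
$t'=a_0<\dots<a_N=t''$ we associate the set of hiatuses
$D=\bigcup_{i<N}[a_i,a_i+\eta^2\ell_{a_i}]$. Define
\begin{equation}\label{eq:dist}
\Delta_\eps(I)=\inf\Big\{\sum_{i<N}\big|a_{i+1}-a_i-\eta\tau_{a_i}\big|
+\frac1\eta\int_I\big(u^\eps_t-g_t^\eps\one_{\{t\notin D\}}\big)^2dt\Big\},
\end{equation}
where the infimum is over all partitions. The sum is small when the cycles
have the lengths $\eta\tau$. The hiatuses then have total length of order
$\eta$, so the integral term is small only if $u^\eps$ takes almost all of
them.

\begin{thm}\label{thm:pulse}
Let $u^\eps$ be any strategies with $J(u^\eps)=v_\eps+o(\eta)$, and let
$I\subseteq[0,T]$ be a compact interval on which $k$ does not vanish. Then
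$\Delta_\eps(I)\to0$ in probability on the event that $u^*$ does not vanish
on $I$.
\end{thm}

Let $\pi_\eps$ be the projection onto $U\cap[-1/\eps,1/\eps]$. The
\emph{separated strategy} is $u_t=\pi_\eps(g^\eps_t)$, where the cap
$1/\eps$ serves only to make the closed loop plainly well posed. A strategy
is \emph{affine} if $u_t=a(t)+\int_0^ta(t,s)\,dz_s$ with bounded measurable
deterministic coefficients.

\begin{thm}\label{thm:other}
\begin{itemize}
\item[(i)] Let $c>0$, and let $I$ be a compact interval of positive length on
which $k$ does not vanish. There is $c'>0$ such that, for all $\eps$ and all
strategies,
$$J(u)-v_0\geq c'\,\P(|u|\geq c\text{ on }I).$$
\item[(ii)] If $\Lambda>0$, the separated strategies satisfy
$\liminf_{\eps\to0}J(u^\eps)>v_0$.
\item[(iii)] Any affine strategies $u^\eps$ satisfy
$$
\liminf_{\eps\to0}\frac{J(u^\eps)-v_0}{\eta}\geq
\int_0^Tr_t\,\lambda\big((\E|u_t^*|^2)^{1/2},k_t\big)\,dt .
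$$
The right-hand side is strictly larger than $\Lambda$ if, for some $t$ with
$k_t\neq0$, the variable $|u_t^*|$ is not a.s.\ constant.
\end{itemize}
\end{thm}

\noindent\textbf{Example.} Let one medium reach $d$ market segments, as in
\cite{GV}, and let total goodwill be measured:
$$
dx^i_t=(-\rho_ix_t^i+b_iu_t)\,dt+s_iu_t\,dw^{(i)}_t,\qquad h=(1,\dots,1)^\top .
$$
Assume that $b_i,s_i>0$ and that the $\rho_i$ are distinct. Then (A3) holds
by the Vandermonde determinant. With $\gamma>0$, the firm minimizes the
convex cost
$$\E\Big[\int_0^Te^{-ct}u_t^2\,dt+\gamma(\bar x-h^\top x_T)^2\Big]$$
over $u\geq0$, where the target $\bar x$ exceeds $h^\top e^{AT}x_0$.

Put $\psi_t=e^{A^\top(T-t)}h$ and $Y_t=\bar x-\psi_t^\top x_t$. The full
information value function is $p_tY_t^2$, where
$$
\dot p=p^2(\psi^\top b)^2/r,\qquad r=e^{-ct}+p|\sigma^\top\psi|^2,\qquad p_T=\gamma .
$$
This equation has a positive solution on $[0,T]$. The optimal effort is
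$u^*=p(\psi^\top b)Y^*/r$, and $Y^*$ is a positive geometric Brownian motion
with time-dependent coefficients. Hence (A1) and (A2) hold. The vector $f$
is proportional to $(\prod_{j\neq i}(\rho_i-\rho_j)^{-1})_i$. So $k_t$ is a
nonzero multiple of a divided difference of $\rho\mapsto e^{-\rho(T-t)}$,
and $k_t\neq0$ for $t<T$. Thus $\Lambda>0$, and the firm must pulse
throughout the campaign. With two segments, a cycle lasts a time of order
$\eps^{2/7}$ and a hiatus a time of order $\eps^{4/7}$.

\section{Reduction to a pathwise problem}\label{sec:red}
Below, $C$ denotes constants independent of $\eps$, and $\eps$ is small.

The system (\ref{eq:dyn}) is linear in $x$ with constant matrices. Its other
coefficients are functionals of $z$ with finite fourth moments, and its
observation noise is constant and nondegenerate. For such systems the law of
$x_t$ given $\mathcal Z_t$ is Gaussian, and its mean $\hat x_t$ and
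covariance $\Sigma_t$ solve the Kalman--Bucy equations
\cite[Theorems 12.6 and 12.7]{LS}:
\begin{align}
d\hat x&=(A\hat x+bu)\,dt+\eps^{-2}\Sigma h\,(dz-h^\top\hat x\,dt),
&\hat x_0&=x_0,\label{eq:mean}\\
\dot\Sigma&=A\Sigma+\Sigma A^\top+u^2\sigma\sigma^\top-\eps^{-2}\Sigma hh^\top\Sigma,
&\Sigma_0&=0.\label{eq:cov}
\end{align}
Conditioning in (\ref{eq:sq}), we get
$J(u^\eps)-v_0=\eta\,\E\,\mathcal C_\eps([0,T])$, where
\begin{equation}\label{eq:C}
\mathcal C_\eps(I)=\frac1\eta\int_Ir_t
\big[(u^\eps_t-g^\eps_t)^2+K_t\Sigma_tK_t^\top\big]\,dt .
\end{equation}
By (\ref{eq:cov}), this is a deterministic functional of the paths $u^\eps$
and $g^\eps$. The following lemma identifies the limit of $g^\eps$.

\begin{lemma}\label{lem:stab}
If $J(u^\eps)\to v_0$, then
$\E\sup_t|x_t^\eps-x_t^*|^2+\E\sup_t|g_t^\eps-u_t^*|^2\to0$.
\end{lemma}
\begin{demo}
Let $X=Kx^\eps$. Since $u^\eps-u^*=K(x^\eps-x^*)+(u^\eps-X)$, the first term
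tends to zero by (\ref{eq:sq}) and the inequalities of Doob and Gronwall.
Also $\E\int(X-g^\eps)^2\leq\E\int(X-u^\eps)^2\to0$.

Cut $[0,T]$ into $N$ equal intervals. In each one choose a point $t_j$,
depending on $\eps$, with $\E(X_{t_j}-g^\eps_{t_j})^2\to0$, and add the point
$t_0=0$. Let
$$
Y=\max_j|X_{t_j}-g^\eps_{t_j}|+\sup_{|t-s|\leq2T/N}|X_t-X_s| .
$$
If $t_j$ is the last point not exceeding $t$, then $|X_t-g^\eps_{t_j}|\leq Y$.
Conditioning gives $|g_t^\eps-g_{t_j}^\eps|\leq\E[Y|\mathcal Z_t]$. By Doob's
inequality, $\E\sup_t|X_t-g_t^\eps|^2\leq9\,\E Y^2$. The right-hand side tends
to zero when $\eps\to0$ and then $N\to\infty$, because $u^*$ is continuous.
\end{demo}

Fix a path $u\in L^2(0,T)$. A \emph{trajectory} is a pair $(\xi,\omega)$ with
$\omega\in L^2$, $\dot\xi=A\xi+u\sigma\omega$ and $\xi_0=0$. Its energy is
$$
\en_t=\int_0^t\big(|\omega_s|^2+\eps^{-2}(h^\top\xi_s)^2\big)\,ds .
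$$

\begin{lemma}\label{lem:var}
For $p\in\R^n$ one has $p^\top\Sigma_tp=\sup\,(p^\top\xi_t)^2/\en_t$, where
the supremum is over trajectories with $\en_t>0$.
\end{lemma}
\begin{demo}
Solve $\dot\phi=-(A-\eps^{-2}\Sigma hh^\top)^\top\phi$ with $\phi_t=p$.
Differentiating $\phi^\top\xi$ and $\phi^\top\Sigma\phi$ gives
\begin{align*}
p^\top\xi_t&=\int_0^t\big(u\,\phi^\top\sigma\omega
 +\eps^{-2}(\phi^\top\Sigma h)(h^\top\xi)\big),\\
p^\top\Sigma_tp&=\int_0^t\big(u^2|\sigma^\top\phi|^2
 +\eps^{-2}(\phi^\top\Sigma h)^2\big).
\end{align*}
By Cauchy--Schwarz, $(p^\top\xi_t)^2\leq\en_t\,p^\top\Sigma_tp$. Equality
holds for the trajectory $\xi=\Sigma\phi$, $\omega=u\sigma^\top\phi$, whose
energy is $p^\top\Sigma_tp$.
\end{demo}

We shall use the following coordinates. Let $\Gamma=\sigma(O\sigma)^{-1}$ and
$\Pi=\mathrm{Id}-\Gamma O$, so that $O\Pi=0$ and $\Pi\sigma=0$. Write
$y=O\xi$ and $\zeta=\Pi\xi$. Then $\xi=\Gamma y+\zeta$, the first component
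of $y$ is $h^\top\xi$, and $\dot\zeta=\Pi A\xi$. In particular,
\begin{equation}\label{eq:zeta}
\sup_{[0,t]}|\zeta|^2\leq C\int_0^t|y|^2 .
\end{equation}
Let $A_0$ be the shift $(y_1,\dots,y_d)\mapsto(y_2,\dots,y_d,0)$, and let
$\Theta_L=\mathrm{diag}(L^{d-1},\dots,L,1)$. For $|t|\leq L\leq1$, Taylor's
formula gives
\begin{equation}\label{eq:taylor}
\big|\Theta_L^{-1}(Oe^{At}-e^{A_0t}O)\big|\leq CL,\qquad
\Theta_L^{-1}e^{A_0t}\Theta_L=e^{A_0t/L}.
\end{equation}
The constant $\kappa$ comes from the extremal property of Legendre
polynomials:
\begin{equation}\label{eq:leg}
\min\Big\{\int_0^L\phi^2:\ \phi\text{ a polynomial with }
\phi^{(d-1)}\equiv\nu\Big\}=\kappa L^m .
\end{equation}

The last lemma of this section solves the problem for a single cycle. Think
of $\eta S$ as the error variance in the direction $f$. A hiatus of length
$\eta^2p$ will replace $S$ by
$$\hat S=(S^{-1}+\kappa p^m)^{-1}.$$

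\begin{lemma}\label{lem:cell}
Let $g,k\neq0$, and define
$$
S_\pm=(1\pm\vartheta)\frac{2d\vartheta}{\kappa\ell^m},\qquad
F(S)=\frac1{g^2}\int_0^S(\lambda-k^2s)^+\,ds .
$$
Then $S_+-S_-=g^2\tau$, $\ S_-^{-1}-S_+^{-1}=\kappa\ell^m$, $\ k^2S_+<\lambda$, and
\begin{equation}\label{eq:lam}
\lambda=g^2\ell/\tau+k^2(S_++S_-)/2 .
\end{equation}
For $S\in[0,\infty]$ and $p>0$ one has $g^2p\geq F(S)-F(\hat S)$, with
equality only if $(S,p)=(S_+,\ell)$.
\end{lemma}
\begin{demo}
The first two identities follow from (\ref{eq:lt}). For $0<S<\infty$ write
$S=M(1+\theta)$ and $\hat S=M(1-\theta)$, with $M>0$ and $0<\theta<1$. Then
$\kappa p^m=2\theta/(M(1-\theta^2))$, and
$$
\frac{g^4p}{S-\hat S}+k^2\frac{S+\hat S}2
=g^4\big[\kappa(2\theta)^{m-1}(1-\theta^2)\big]^{-1/m}M^{-1-1/m}+k^2M .
$$
This has a unique minimum point. There $\theta^2=(m-1)/(m+1)=\vartheta^2$,
and the first term is $m/(m+1)$ times the second. These conditions give
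$p=\ell$ and $S=S_+$, and the minimum is $(2-\frac1{2d})k^2M=\lambda$. This
proves (\ref{eq:lam}). Since $\vartheta<1-\frac1{2d}$, it also proves
$k^2S_+<\lambda$.

The last assertion follows for $0<S\leq\lambda/k^2$ on multiplying by
$(S-\hat S)/g^2$. If $S=0$ or $\hat S\geq\lambda/k^2$, then
$F(S)=F(\hat S)$. If $\hat S<\lambda/k^2<S$, then $F(S)=F(\lambda/k^2)$, and
$\hat S$ is reached from $\lambda/k^2$ with a strictly smaller $p$. In both
cases the inequality is strict.
\end{demo}

\section{A lower bound and the necessity of pulsing}\label{sec:low}
This section is deterministic. We must bound the information produced by an
arbitrary path $u\in L^2$, whose zero set may be very irregular. By Lemma
\ref{lem:var}, it suffices to construct trajectories of small energy. We
construct them first for the model system
\begin{equation}\label{eq:chain}
\dot{\tilde y}=A_0\tilde y+uO\sigma\tilde\omega .
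\end{equation}

Call a solution of $\dot y=A_0y$ \emph{free}. Two free solutions $y^0,y^1$
can be \emph{glued} across any interval $[s,s']$ with
$\mu=\int_s^{s'}u^2>0$. Namely, let $\chi_t=\mu^{-1}\int_s^tu^2$ and put
$$
\tilde y=(1-\chi)y^0+\chi y^1,\qquad
\tilde\omega=\mu^{-1}u\,(O\sigma)^{-1}(y^1-y^0).
$$
This pair solves (\ref{eq:chain}). If $|(O\sigma)^{-1}(y^1-y^0)|\leq a$ on
$[s,s']$, then
\begin{equation}\label{eq:glue}
\|\tilde\omega\|_{L^2}\leq a\mu^{-1/2},\qquad\int|u||\tilde\omega|\leq a .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $L=s'-s$ be small enough, $\mu=\int_s^{s'}u^2>0$ and $\xi_s\in\R^n$. Let
$(\tilde y,\tilde\omega)$ solve (\ref{eq:chain}) on $[s,s']$ with
$\tilde y_s=O\xi_s$, and put $M=1+|\xi_s|+\int|u||\tilde\omega|$. Then there
is a solution of $\dot\xi=A\xi+u\sigma\omega$ starting from $\xi_s$ such that
$O\xi_{s'}=\tilde y_{s'}$ and
$$
\|\omega-\tilde\omega\|_{L^2}\leq CML\mu^{-1/2},\quad
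\sup|h^\top\xi-\tilde y_1|\leq CML^d,\quad
|\zeta_{s'}-\zeta_s|\leq CML .
$$
The constant $C$ and the bound on $L$ depend only on $A,h,\sigma$.
\end{lemma}
\begin{demo}
Let $\tilde\xi$ be the solution with control $\tilde\omega$. Variation of
constants and (\ref{eq:taylor}) give
$|\Theta_L^{-1}(O\tilde\xi-\tilde y)|\leq CML$ on $[s,s']$.

Let $B(t)=Oe^{At}\Gamma$. By (\ref{eq:taylor}),
$\Theta_L^{-1}B(t)\Theta_L=e^{A_0t/L}+O(L)$ for $0\leq t\leq L$, so this
matrix and its inverse are bounded. Put
$$
c_t=B(s'-t)^{-1}(\tilde y_{s'}-O\tilde\xi_{s'}),\qquad
\omega=\tilde\omega+\mu^{-1}u\,(O\sigma)^{-1}c .
$$
Then $|\Theta_L^{-1}c_t|\leq CML$, and
$$O(\xi_t-\tilde\xi_t)=\mu^{-1}\int_s^tB(t-v)\,c_v\,u_v^2\,dv .$$
This gives the endpoint condition and the first two estimates. The third
follows from $\dot\zeta=\Pi A\xi$ and $|\xi|\leq CM$.
\end{demo}

\begin{prop}\label{prop:low}
Let $u^\eps\in L^2(0,T)$ be arbitrary, and let continuous functions $g^\eps$
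converge uniformly to $g$. Define $\mathcal C_\eps$ by (\ref{eq:cov}) and
(\ref{eq:C}). Then, for every interval $I\subseteq[0,T]$,
$$
\liminf_{\eps\to0}\mathcal C_\eps(I)\geq\int_Ir_t\lambda(g_t,k_t)\,dt .
$$
If $I$ is compact, $gk$ does not vanish on $I$, and $\mathcal C_\eps(I)$
converges to the right-hand side, then $\Delta_\eps(I)\to0$. Here
(\ref{eq:dist}) is formed with $g$ in place of $u^*$.
\end{prop}
\begin{demo}
Since $\lambda=0$ where $gk=0$, an exhaustion of the open set $\{gk\neq0\}$
reduces the first claim to the case of a compact interval $I=[t',t'']$ on
which $gk\neq0$. Passing to a subsequence, we assume
$\mathcal C_\eps(I)\leq C$. Then $u=u^\eps$ tends to $g$ in $L^2(I)$.

There are five steps. The first two compare the filter with a scalar
recursion. The third derives a balance identity for that recursion. The last
two apply the identity to two different test functions.

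\step{1} Cut $I$ into cells of length $\eta^3$, discarding a shorter
remainder. A cell is \emph{dark} if the integral of $u^2$ over it is less
than $\eta^4$, and \emph{lit} otherwise. Each dark cell contributes at least
$\eta^2/C$ to $\mathcal C_\eps(I)$. So the dark cells have total length
$O(\eta)$.

In each lit cell choose a point that halves the integral of $u^2$. Call these
points $s_0<s_1<\cdots$. The \emph{segment} $[s_j,s_{j+1}]$, of length $L_j$,
consists of two parts of lit cells and a run $D_j$ of dark cells between
them. We call the segment lit if $D_j$ is empty, and then $L_j\leq2\eta^3$.
Otherwise we call it dark and write $|D_j|=\eta^2p_j$. In that case
$$
p_j\geq\eta,\qquad L_j\leq\eta^2(p_j+2\eta)\leq3\eta^2p_j,\qquad
\eta\sum_{\rm dark}p_j\leq C .
$$
The lit segments cover $I$ up to a set of measure $O(\eta)$.

Fix constants $\bar S$ and $\bar p$ such that, everywhere on $I$,
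$$\bar S\geq2\lambda/k^2,\qquad \bar p\geq\ell+1,\qquad g^2\bar p\geq2F(\infty).$$

\step{2} Define
$$
\mathcal I(t)=\min\big\{\eta\,\en_t+\eta^{-1}|\zeta_t|^2\big\},
$$
where the minimum is over trajectories with $O\xi_t=Of$, that is,
$\xi_t=f+\zeta_t$. We set $\min\emptyset=\infty$. Define $S_0=0$ and
\begin{equation}\label{eq:rec}
S_{j+1}^{-1}=(1+\delta_j)\,\hat S_j^{-1}+\delta_j ,
\end{equation}
where $\hat S_j$ and $\delta_j$ are as follows. On a lit segment,
$$
\hat S_j=S_j+\frac{\mu_j}{\eta(1+\sqrt\eta)},\qquad
\mu_j=\int_{s_j}^{s_{j+1}}\min(u^2,g^2),\qquad\delta_j=C_1\eta^{5/2}.
$$
On a dark segment, $\delta_j=C_1\eta p_j$ and
$$
\hat S_j=(S_j^{-1}+\kappa p_j^m)^{-1}\ \text{ if }p_j\leq\bar p,\qquad
\hat S_j=0\ \text{ if }p_j>\bar p .
$$
We claim that, for a suitable constant $C_1$,
\begin{equation}\label{eq:comp}
\mathcal I(s_j)\leq1/S_j\quad\text{for all }j .
\end{equation}

We argue by induction, and write $s=s_j$, $s'=s_{j+1}$, $L=L_j$. Multiply a
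minimizer for $\mathcal I(s)$ by $\alpha\in[0,1]$. Its value becomes
$V\leq\alpha^2/S_j$. If $S_j=0$, we take $\alpha=0$, the zero trajectory and
$V=0$. We extend the trajectory by Lemma \ref{lem:transfer}, using a solution
of (\ref{eq:chain}) that runs from $\alpha Of$ to $Of$ and has
$\int|u||\tilde\omega|\leq C$. Since $|\zeta_s|^2\leq\eta V$, we have
$M^2\leq C(1+V)$, and
\begin{equation}\label{eq:step}
\mathcal I(s')\leq V+\eta\|\omega\|^2_{L^2(s,s')}
+\eta^{-2m}\int_s^{s'}(h^\top\xi)^2+CL\eta^{-1/2}(1+V).
\end{equation}

On a lit segment, glue $\alpha e^{A_0(t-s)}Of$ to $e^{A_0(t-s')}Of$ across the
whole segment. Here $\mu=\int_s^{s'}u^2\geq\max(\eta^4,\mu_j)$. Since
$(O\sigma)^{-1}Of=\omega_0$ is a unit vector, (\ref{eq:glue}) and Lemma
\ref{lem:transfer} give
$$
\|\omega\|_{L^2}\leq(1-\alpha+CML)\mu^{-1/2},\qquad|h^\top\xi|\leq CML^{d-1}.
$$
As $L\leq2\eta^3$, it follows that
$$
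\eta\|\omega\|_{L^2}^2\leq\frac{\eta(1+\sqrt\eta)(1-\alpha)^2}{\mu}+CM^2\eta^{5/2},
\qquad
\eta^{-2m}\int_s^{s'}(h^\top\xi)^2\leq CM^2\eta^m .
$$
Now $m\geq3$, and the minimum over $\alpha$ of
$\alpha^2/S_j+\eta(1+\sqrt\eta)(1-\alpha)^2/\mu$ is at most $1/\hat S_j$. So
(\ref{eq:step}) gives (\ref{eq:comp}) for $j+1$.

On a dark segment there is nothing to prove unless $S_j>0$ and
$p=p_j\leq\bar p$. Take $\alpha=1$. Let $\phi$ be the extremal polynomial of
(\ref{eq:leg}) on $[s,s']$, and let $y^1=(\phi,\phi',\dots,\phi^{(d-1)})$.
Glue $e^{A_0(t-s)}Of$ to $y^1$ across the first lit part of the segment.
Follow $y^1$ on $D_j$. Then glue $y^1$ to $e^{A_0(t-s')}Of$ across the last
lit part.

The three free solutions have the same last component $\nu$, and their $i$-th
components are $O(L^{d-i})$. So they differ by $O(L)$. Each lit part has
$\int u^2\geq\eta^4/2$. Hence $\|\omega\|_{L^2}\leq CML/\eta^2$, and
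$\eta\|\omega\|_{L^2}^2\leq CM^2\eta p$. The lit parts have total length at
most $2\eta^3$, so
\begin{align*}
\eta^{-2m}\int_s^{s'}(h^\top\xi)^2
&\leq\eta^{-2m}\big(\kappa L^m+C\eta^3L^{m-1}+CM^2L^{m+1}\big)\\
&\leq\kappa p^m+CM^2\eta p .
\end{align*}
Again (\ref{eq:step}) gives (\ref{eq:comp}) for $j+1$.

\step{3} From now on, in a term with index $j$, the coefficients
$r,g,k,\lambda,\ell,\tau,S_\pm,F$ and all test functions are evaluated at the
last point of $t'+\sqrt\eta\,\mathbb Z$ not exceeding $s_j$. Every segment has
length $O(\eta)$. So this changes the continuous coefficients by $o(1)$ on the
segment, uniformly in $j$.

Let $H(t,S)=\int_0^SH'(t,v)\,dv$. Assume that, uniformly in $t$, the function
$H'(t,\cdot)$ is bounded and Lipschitz, and vanishes outside a bounded set.
We claim that
\begin{equation}\label{eq:bal}
\sum_{\rm lit}g^2H'(S_j)L_j=\eta\sum_{\rm dark}\big(H(S_j)-H(\hat S_j)\big)+o(1).
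\end{equation}
The sum $\eta\sum_j(H(S_{j+1})-H(S_j))$ telescopes, except at the
$O(\eta^{-1/2})$ changes of the frozen time. So it is $O(\sqrt\eta)$. By
(\ref{eq:rec}) we have $|H(S_{j+1})-H(\hat S_j)|\leq C\delta_j$, and
$\eta\sum_j\delta_j=O(\sqrt\eta)$. On a lit segment,
$$\eta\big(H(\hat S_j)-H(S_j)\big)=H'(S_j)\mu_j+O(\sqrt\eta\,L_j).$$
Finally $\sum_{\rm lit}|\mu_j-g^2L_j|\to0$, because $u\to g$ in $L^2(I)$. This
proves (\ref{eq:bal}).

Note also that $H$ is a bounded Lipschitz function of $1/S$. So on dark
segments
\begin{equation}\label{eq:drop}
|H(S_j)-H(\hat S_j)|\leq C\min(1,p_j^m).
\end{equation}

\step{4} Let $t$ lie in a lit segment, and put $S=\min(S_j,\bar S)$. We claim
that, uniformly in $j$ and $t$,
\begin{equation}\label{eq:run}
\eta^{-1}K_t\Sigma_tK_t^\top\geq k^2S-o(1).
\end{equation}
This is trivial if $S\leq\sqrt\eta$. Otherwise, by (\ref{eq:comp}), a
minimizer for $\mathcal I(s_j)$ has $|\zeta_{s_j}|^2\leq\sqrt\eta$. Continue it
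up to time $t$ with $\omega=0$. Then $\xi_t=f+o(1)$. By (\ref{eq:taylor}),
$h^\top\xi=O(L_j^{d-1})$ on $[s_j,t]$, so $\eta\en_t\leq1/S+C\eta^m$. Lemma
\ref{lem:var} now gives (\ref{eq:run}).

On a dark run $\int_{D_j}u^2\leq\eta|D_j|$, and therefore
$$\eta^{-1}\int_{D_j}r(u-g^\eps)^2\geq\eta p_j\,(rg^2-o(1)).$$
Put
$$
X_\eps=\frac1\eta\int_{I\setminus\bigcup D_j}r(u-g^\eps)^2,\qquad
q_j=g^2p_j-F(S_j)+F(\hat S_j).
$$
By Lemma \ref{lem:cell} and the choice of $\bar p$, we have $q_j\geq0$. The
bounds just proved give
$$
\mathcal C_\eps(I)\geq X_\eps+\eta\sum_{\rm dark}rg^2p_j
+\sum_{\rm lit}rk^2\min(S_j,\bar S)L_j-o(1).
$$
Applying (\ref{eq:bal}) with $H=rF$, we obtain
\begin{equation}\label{eq:main}
\mathcal C_\eps(I)\geq X_\eps+\eta\sum_{\rm dark}rq_j
+\sum_{\rm lit}r\max\big(\lambda,k^2\min(S_j,\bar S)\big)L_j-o(1).
\end{equation}
The last sum is at least $\int_Ir\lambda-o(1)$. This proves the first claim.

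\step{5} Suppose now that $\mathcal C_\eps(I)\to\int_Ir\lambda$. By
(\ref{eq:main}), $X_\eps\to0$ and $\eta\sum q_j\to0$. Moreover, the lit
segments with $S_j\geq\bar S$ have total length $o(1)$.

For each $\gamma>0$ there is $c_\gamma>0$ such that
$$
|S_j-S_+|+|p_j-\ell|\geq\gamma\quad\Longrightarrow\quad q_j\geq c_\gamma p_j .
$$
For small $p_j$ this follows from (\ref{eq:drop}). For $p_j>\bar p$ it follows
from the choice of $\bar p$. In between it follows from Lemma \ref{lem:cell}
and compactness, with $S\in[0,\infty]$ and $t\in I$.

Call a dark segment \emph{regular} if
$|S_j-S_+|+|p_j-\ell|<\gamma_\eps$, where $\gamma_\eps\to0$. If $\gamma_\eps$
tends to zero slowly enough, the other dark segments satisfy
$\eta\sum p_j\to0$. On regular segments $\hat S_j$ and $S_{j+1}$ equal
$S_-+o(1)$. Let $a_1<\dots<a_{N-1}$ be the left endpoints of the regular runs,
and let $a_0=t'$, $a_N=t''$. Then $N\leq C/\eta$. We use this partition in
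(\ref{eq:dist}).

The set $D$ differs from $\bigcup D_j$ by a set of measure $o(\eta)$. Since
$X_\eps\to0$ and $\int_{\bigcup D_j}u^2=O(\eta^2)$, the integral term in
(\ref{eq:dist}) tends to zero.

It remains to treat the sum. Apply (\ref{eq:bal}) to a function $H$ with
$H'=g^{-2}$ on $[0,\bar S]$. The left-hand side tends to $|I|$. By
(\ref{eq:drop}), the dark segments that are not regular contribute $o(1)$ to
the right-hand side. Since $S_+-S_-=g^2\tau$, we get
\begin{equation}\label{eq:count}
\eta\sum_{i<N}\tau_{a_i}=|I|+o(1).
\end{equation}
Between two consecutive regular runs, $S_j$ rises from $S_-+o(1)$ to
$S_++o(1)$. It does not increase on dark segments, and on a lit segment it
increases by at most $\eta^{-1}\int g^2$. Hence
$$a_{i+1}-a_i\geq\eta\,(\tau_{a_i}-o(1))$$
uniformly for $1\leq i\leq N-2$. (If $a_{i+1}-a_i>\eta\max_I\tau$ this is
trivial. Otherwise the coefficients vary by $o(1)$ on $[a_i,a_{i+1}]$.) So the
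negative parts of the numbers $a_{i+1}-a_i-\eta\tau_{a_i}$ add up to $o(1)$.
By (\ref{eq:count}), so do the numbers themselves, and hence so do their
absolute values.
\end{demo}

\section{Construction of a nearly optimal pulsing strategy}\label{sec:up}
Fix $\beta>1$. Constants in this section may depend on $\beta$. Put
$$
g_\beta=\min(\max(|g|,1/\beta),\beta),\qquad k_\beta=\max(|k_t|,1/\beta),
$$
and let $\ell^\beta(t,g)=\ell(g_\beta,k_\beta)$ and
$\tau^\beta(t,g)=\tau(g_\beta,k_\beta)$. These functions are continuous, and
are bounded above and away from zero.

Given a continuous path $g^\eps$, define cycles $[t_i,t_{i+1})$ by
$$t_0=0,\qquad t_{i+1}=t_i+\eta\,\tau^\beta(t_i,g^\eps_{t_i}).$$
Each cycle ends with a hiatus of length $\eta^2\ell^\beta(t_i,g^\eps_{t_i})$.
In addition, a \emph{short break} of length $\eta^{2+2/m}$ starts at every
multiple of $\eta^{1+1/m}$. Let $D^\eps$ be the union of the hiatuses and the
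short breaks. It has measure $O(\eta)$, of which the short breaks take only
$o(\eta)$. Their role is to remove the error in the directions other than $f$.

\begin{lemma}\label{lem:coer}
Let $u=0$ on $D^\eps$, and let $Z=\max(1,\sup|u|)$. Every trajectory satisfies
$$
\sup_{[0,t]}|y|^2\leq C\eta Z^2\en_t,\qquad
\sup_{[0,t]}|\zeta|^2\leq C\eta^2Z^2\en_t .
$$
In particular $|\Sigma_t|\leq C\eta Z^2$. The bounds are uniform in $u$ and
$g^\eps$.
\end{lemma}
\begin{demo}
Let $E_i$ be the integral of $|u\omega|^2+\eps^{-2}(h^\top\xi)^2$ over
$[t_i,t_{i+1})\cap[0,t]$, and let $E_{-1}=0$. Then $\sum_iE_i\leq Z^2\en_t$.
Put $\bar\zeta=\sup_{[0,t]}|\zeta|$.

On a hiatus of length $\delta$ ending at $t_i\leq t$ we have $\dot\xi=A\xi$. By
(\ref{eq:taylor}) and the equivalence of norms on polynomials of degree less
than $d$,
$$
\delta^m|y_{t_i}|^2\leq C\eps^2E_{i-1}+C\delta^{m+2}|\xi_{t_i}|^2 .
$$
Since $\delta$ is of order $\eta^2$, this gives
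$|y_{t_i}|^2\leq C\eta E_{i-1}+C\eta^4\bar\zeta^2$, which also holds for $i=0$.
From $\dot y=OA\xi+uO\sigma\omega$ we then get
$$
|y|^2\leq C\eta(E_{i-1}+E_i)+C\eta^2\bar\zeta^2
\quad\text{on }[t_i,t_{i+1})\cap[0,t].
$$
By (\ref{eq:zeta}), $\bar\zeta^2\leq C\eta^2\sum_iE_i+C\eta^2\bar\zeta^2$. The
last term can be absorbed, and the two estimates follow. Lemma \ref{lem:var}
gives the bound on $\Sigma$.
\end{demo}

With $\ell=\ell^\beta(t,g)$ and $\tau=\tau^\beta(t,g)$, let $S^*$ be the
nonnegative root of $S(S+g^2\tau)=g^2\tau/(\kappa\ell^m)$. Put
$$
\lambda^\beta(t,g)=\frac{g^2\ell}\tau+k_t^2\Big(S^*+\frac{g^2\tau}2\Big)
=\frac{g^2\ell}\tau+k_t^2\Big(\frac{g^4\tau^2}4+\frac{g^2\tau}{\kappa\ell^m}\Big)^{1/2}.
$$
For fixed $\ell$ and $\tau$, the last expression increases with $|g|$ and
$|k_t|$. It grows at most by the factor $c^2$ when $g$ is multiplied by
$c\geq1$. At $(g_\beta,k_\beta)$ we have $S^*=S_-$, so by (\ref{eq:lam}) it
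equals $\lambda(g_\beta,k_\beta)$. Therefore
\begin{equation}\label{eq:beta}
\lambda^\beta(t,g)\leq\max(1,g^2/\beta^2)\,\lambda(g_\beta,k_\beta).
\end{equation}
The right-hand side is at most $C(1+g^2)$ with $C$ independent of $\beta$, and
it tends to $\lambda(g,k_t)$ as $\beta\to\infty$.

\begin{prop}\label{prop:up}
Suppose that $g^\eps\to g$ uniformly, that $u^\eps=0$ on $D^\eps$, and that
$\sup_{t\notin D^\eps}|u^\eps_t-g_t|\to0$. Then
$$
\limsup_{\eps\to0}\frac1\eta\int_0^Tr\big[(g^\eps)^2\one_{D^\eps}+K\Sigma K^\top\big]
\leq\int_0^Tr_t\lambda^\beta(t,g_t)\,dt .
$$
\end{prop}
\begin{demo}
By Riemann sums, the first term converges to $\int rg^2\ell^\beta/\tau^\beta$.
For the second term, fix $t'>0$. We claim that, uniformly for $t\geq t'$,
\begin{equation}\label{eq:saw}
\eta^{-1}K_t\Sigma_tK_t^\top\leq k_t^2\Big(S^*(t,g_t)+g_t^2\,\frac{t-t_i}\eta\Big)+o(1),
\qquad t\in[t_i,t_{i+1}).
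\end{equation}
The proposition follows by integrating over the cycles, using Lemma
\ref{lem:coer} on $[0,t']$, and letting $t'\to0$.

It suffices to prove (\ref{eq:saw}) along a sequence on which $t=t^\eps$
converges. Let $g,k,\ell,\tau,S^*$ denote the values at the limit. Take any
trajectory normalized by $\eta\en_t=1$. For $s\leq t$ put $W_s=\eta\en_s$, and
let $\varphi_s$ be the last component of $y_s$ divided by $\nu$. By Lemma
\ref{lem:coer},
$$|\xi_s|\leq C,\qquad|\zeta_s|\leq C\sqrt\eta,\qquad\varphi_s^2\leq CW_s .$$

\step{1} Consider a short break $[s,s+\delta]\subseteq[0,t]$, so that
$\delta=\eta^{2+2/m}$. On it, $h^\top\xi$ differs by $O(\delta^{d-1})$ from its
Taylor polynomial of degree $d-2$, and $\int(h^\top\xi)^2\leq\eta^{2m}$. By
equivalence of norms, the squares of the first $d-1$ components of $y_s$ are
at most
$$C\delta^{2-m}(\eta^{2m}+\delta^m)\leq C\eta^2 .$$
Over a time $2\eta^{1+1/m}$ the vector $\xi$ changes by $O(\eta^{1/(2m)})$.
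Hence $\xi_s=\varphi_sf+o(1)$ uniformly on $[0,t]$.

\step{2} Fix an integer $N$, and consider the current cycle and the $N$ cycles
before it. For $s<s'\leq t$ in these cycles,
$\xi_{s'}-\xi_s=\sigma\int_s^{s'}u\omega+O(\eta)$. Multiplying by
$(O\sigma)^{-1}O$ and using Step 1, we get
$(\varphi_{s'}-\varphi_s)\omega_0=\int_s^{s'}u\omega+o(1)$. Thus
$$
|\varphi_{s'}-\varphi_s|\leq|g|\Big(\frac{s'-s}\eta\Big)^{1/2}(W_{s'}-W_s)^{1/2}+o(1).
$$
By Cauchy--Schwarz, for any fixed $S>0$,
\begin{equation}\label{eq:grow}
\varphi_s^2\leq SW_s+o(1)\quad\Longrightarrow\quad
\varphi_{s'}^2\leq\Big(S+g^2\frac{s'-s}\eta\Big)W_{s'}+o(1).
\end{equation}
On a hiatus $\varphi$ changes by $o(1)$. By (\ref{eq:taylor}) and
(\ref{eq:leg}), $W$ increases there by at least $\kappa\ell^m\varphi^2-o(1)$.
So if $\varphi^2\leq SW+o(1)$ at the start of a cycle, then
$\varphi^2\leq\Psi(S)W+o(1)$ at its end, where
$$\Psi(S)=\big((S+g^2\tau)^{-1}+\kappa\ell^m\big)^{-1}.$$
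Iterate this from $S=C$, and apply (\ref{eq:grow}) once more. We obtain
$$(K_t\xi_t)^2=k^2\varphi_t^2+o(1)\leq k^2\big(\Psi^N(C)+g^2(t-t_i)/\eta\big)+o(1).$$
The map $\Psi$ is increasing and bounded, and $S^*$ is its only fixed point in
$[0,\infty)$. So $\Psi^N(C)\to S^*$ as $N\to\infty$. Lemma \ref{lem:var} now
gives (\ref{eq:saw}).
\end{demo}

\begin{demo}[Proof of Theorem \ref{thm:value}]
We first define the strategy and bound its moments. Then we estimate the
effect of the constraint, and finally we pass to the limit.

\step{1} Let $(\hat x,\Sigma)$ solve (\ref{eq:mean})--(\ref{eq:cov}) with
\begin{equation}\label{eq:policy}
g^\eps=K\hat x,\qquad u^\eps_t=\pi_\eps(g^\eps_t)\,\one_{\{t\notin D^\eps\}} .
\end{equation}
The schedule of each cycle is fixed at its start. In the variables
$(\hat x-\eps^{-2}\Sigma hz,\Sigma)$, these equations are ordinary
differential equations for every continuous path $z$. They are locally
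Lipschitz between finitely many switching times. Since $u^\eps$ is bounded,
$\Sigma$ is bounded and there is no explosion. So $u^\eps$ is a bounded
nonanticipative functional of $z$. For the same reasons the closed loop system
for $(x,z,\hat x,\Sigma)$ has a strong solution. Thus $u^\eps$ is a strategy,
and by uniqueness $(\hat x,\Sigma)$ is its filter. The same argument with
$D^\eps=\emptyset$ applies to the separated strategy.

We have $|u_t^\eps|\leq|g^\eps_t|\leq C\,\E[|x_t^\eps|\,|\,\mathcal Z_t]$. The
inequalities of Jensen, Burkholder, Gronwall and Doob then show that all
moments of $\sup|x^\eps|$ and $\sup|g^\eps|$ are bounded uniformly in $\eps$.
Let $Y_\eps$ be the expression under the $\limsup$ in Proposition
\ref{prop:up}. By Lemma \ref{lem:coer}, $Y_\eps\leq C(1+\sup|g^\eps|^2)$. So
the family $Y_\eps$ is uniformly integrable.

\step{2} By (\ref{eq:C}),
$$
J(u^\eps)-v_0\leq\eta\,\E Y_\eps+\E\int_0^Tr\,(\pi_\eps(g^\eps)-g^\eps)^2 .
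$$
We show that the last term is $o(\eta)$. Since $u^*$ takes values in $U$,
$$
|u^\eps-u^*|\leq|u^*|\one_{D^\eps}+|g^\eps-u^*|+\eps|u^*|^2 .
$$
By conditional Gaussianity,
$\E|K(\hat x-x^\eps)|^4=3\,\E(K\Sigma K^\top)^2\leq C\eta^2$. Using
$|D^\eps|\leq C\eta$, we get
$$
\E|x_t^\eps-x_t^*|^4\leq C\,\E\Big(\int_0^t|u^\eps-u^*|^2\Big)^2
\leq C\eta^2+C\int_0^t\E|x^\eps-x^*|^4 .
$$
By Gronwall's lemma, $\sup_t\E|g_t^\eps-u_t^*|^4\leq C\eta^2$. Now
$$|\pi_\eps(g^\eps)-g^\eps|\leq\eps|g^\eps|^2+|g^\eps-u^*|\one_{\{g^\eps\notin U\}}.$$
At time $t$ the second moment of the right-hand side is at most
$C\eps^2+C\eta\,\P(g_t^\eps\notin U)^{1/2}$. By (A2), this probability tends to
zero for each $t$, and the claim follows.

\step{3} In particular $J(u^\eps)\to v_0$. By Lemma \ref{lem:stab}, every
sequence $\eps\to0$ has a subsequence along which $g^\eps\to u^*$ uniformly,
almost surely. Then $\pi_\eps(g^\eps)\to u^*$ uniformly as well. Proposition
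\ref{prop:up} and uniform integrability give
$$
\limsup_{\eps\to0}\frac{v_\eps-v_0}\eta\leq\E\int_0^Tr_t\lambda^\beta(t,u_t^*)\,dt .
$$
Letting $\beta\to\infty$ and using (\ref{eq:beta}), we obtain the upper bound
$\Lambda$.

Conversely, let $J(u^\eps)=v_\eps+o(\eta)$. Then $J(u^\eps)\to v_0$, so again
$g^\eps\to u^*$ uniformly, almost surely along subsequences. Proposition
\ref{prop:low} applies to each path, and Fatou's lemma gives
$\liminf\E\,\mathcal C_\eps([0,T])\geq\Lambda$.
\end{demo}

\begin{demo}[Proof of Theorem \ref{thm:pulse}]
From any sequence $\eps\to0$ extract a subsequence along which
$g^\eps\to u^*$ uniformly, almost surely. Let
$Y=\int_0^Tr\lambda(u^*,k)$. By Proposition \ref{prop:low} and dominated
convergence, $\E(Y-\mathcal C_\eps([0,T]))^+\to0$. By Theorem \ref{thm:value},
$\E\,\mathcal C_\eps([0,T])\to\E Y$. Hence $\mathcal C_\eps([0,T])\to Y$ in
$L^1$, and almost surely along a further subsequence.

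The lower bound of Proposition \ref{prop:low} holds on $I$ and on each
component of its complement. Therefore
$\mathcal C_\eps(I)\to\int_Ir\lambda(u^*,k)$ almost surely. The second part of
Proposition \ref{prop:low} gives $\Delta_\eps(I)\to0$ almost surely on the
stated event, along this subsequence. This proves convergence in probability.
\end{demo}

\section{Even, separated and affine strategies}\label{sec:other}
\begin{demo}[Proof of Theorem \ref{thm:other}]
(i) Fix a path with $|u|\geq c$ on $I=[t',t'']$. Let $\xi=0$ and $\omega=0$ on
$[0,t']$. On $I$ put
$$\xi_t=(t-t')f+\zeta_t,\qquad\dot\zeta=\Pi A\xi,\qquad\zeta_{t'}=0 .$$
Then $O\zeta=0$, and $h^\top f=0$ because $d\geq2$. So $h^\top\xi\equiv0$.
Moreover,
$$\dot\xi-A\xi=\sigma\big(\omega_0-(O\sigma)^{-1}OA\xi\big).$$
Thus $\xi$ is a trajectory with $|\omega|\leq C/c$, and
$\en_t\leq C(t-t')/c^2$ for every $\eps$. Since
$K_t\xi_t=k_t(t-t')+O((t-t')^2)$, Lemma \ref{lem:var} gives
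$K_t\Sigma_tK_t^\top\geq c^2(t-t')/C$ on a fixed interval to the right of $t'$.
The claim follows from (\ref{eq:C}).

(ii) Since $\Lambda>0$, there are $c>0$ and an interval $I$ as in (i) with
$\P(|u^*|\geq2c\text{ on }I)>0$. Suppose that $J(u^\eps)\to v_0$ along a
sequence. By Lemma \ref{lem:stab}, $u^\eps=\pi_\eps(g^\eps)\to u^*$ uniformly
in probability. This contradicts (i).

(iii) We may assume $J(u^\eps)\to v_0$, and we write $u=u^\eps$. Let
$$
x^0_t=\int_0^te^{A(t-s)}u_s\sigma\,dw_s,\qquad
z_t^0=\int_0^th^\top x_s^0\,ds+\eps w_t^1 .
$$
Let $\mathcal H_t$ be the closed linear span in $L^2(\P)$ of the constants and
the $z^0_s$, $s\leq t$. We have
$x_t^\eps-x_t^0=e^{At}x_0+\int_0^te^{A(t-s)}bu_s\,ds$. So $u$ solves a linear
Volterra equation with bounded deterministic kernel, whose free term at time
$t$ lies in $\mathcal H_t$. Hence $u_t$ and the components of $x_t^\eps-x_t^0$
lie in $\mathcal H_t$.

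Put $\bar u_t=(\E u_t^2)^{1/2}$. By It\^o's isometry, $(x^0,z^0)$ has the same
first two moments as the Gaussian pair obtained on replacing $u$ by $\bar u$.
So the squared distance from $X_t=K_tx_t^\eps$ to $\mathcal H_t$ is
$K_t\bar\Sigma_tK_t^\top$, where $\bar\Sigma$ solves (\ref{eq:cov}) with
$\bar u$. Let
$$\bar g^\eps_t=\big(\E X_t^2-K_t\bar\Sigma_tK_t^\top\big)^{1/2}$$
be the norm of the projection of $X_t$ on $\mathcal H_t$. By (\ref{eq:sq}),
orthogonality and the triangle inequality,
$$
J(u)-v_0\geq\int_0^Tr\big[(\bar u-\bar g^\eps)^2+K\bar\Sigma K^\top\big].
$$

For $s\leq t$ we have $K_t\bar\Sigma_tK_t^\top\leq\E(X_t-u_s)^2$. Average this
over $s\in[t-\delta,t]$, or use the constant $X_0$ in place of $u_s$ if
$t<\delta$. By (\ref{eq:sq}) and Lemma \ref{lem:stab}, letting $\eps\to0$ and
then $\delta\to0$ shows that $K\bar\Sigma K^\top\to0$ uniformly. Hence
$\bar g_t^\eps\to(\E|u_t^*|^2)^{1/2}$ uniformly, and Proposition
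\ref{prop:low} gives the bound.

Finally, for $k\neq0$ the function $\lambda(g,k)$ is a positive multiple of
$(g^2)^{2m/(2m+1)}$, which is strictly concave in $g^2$. The last assertion
follows from Jensen's inequality and continuity in $t$.
\end{demo}

\noindent\textbf{Remarks.}
(i) The hypothesis $d\geq2$ cannot be dropped. Let $d=1$ and $U=\R$, so that
$y=h^\top\xi$, and let $Z=\max(1,\sup|u|)$. Every trajectory has
$\|y\|_{L^2}^2\leq\eps^2\en_t$. By (\ref{eq:zeta}),
$\sup|\zeta|^2\leq C\eps^2\en_t$ and $\|\dot y\|_{L^2}^2\leq CZ^2\en_t$. Hence
$y_t^2\leq2\|y\|_{L^2}\|\dot y\|_{L^2}\leq CZ\eps\,\en_t$, and
$|\Sigma_t|\leq CZ\eps$. The separated strategy then loses only $O(\eps)$. So in
the scalar model (\ref{eq:M}) with $\sigma_0=\sigma_1=0$, the suggestion of
\cite{M} is correct in the limit. It is the second source of noise that forces
pulsing.

(ii) In the example of section \ref{sec:model} with $U=\R$, the variable
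$u_t^*$ is lognormal and not constant for $t>0$. By Theorems \ref{thm:value}
and \ref{thm:other}(iii), for all small $\eps$ the value $v_\eps$ is strictly
below the infimum over affine strategies. This answers the continuous time,
finite horizon form of the question mentioned in \cite{G}.

\section{Further problems}
Our results are asymptotic, and the optimal strategy for fixed $\eps$ remains
unknown. They also assume that all the state noise is carried by advertising.
Background noise ($\sigma_0>0$) limits what a hiatus can reveal, and it would
be useful to know how large it may be before pulsing ceases to pay.
Word-of-mouth noise ($\sigma_1>0$) destroys conditional Gaussianity and calls
for other methods.

With several signals, the variable $S$ of Lemma \ref{lem:cell} may have to be
replaced by a matrix. With several media, the firm can suspend some of them
and keep the others. We do not know whether a single repeated cycle remains
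optimal in these cases.

\end{document}
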